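# Thin auxiliary layers in nonlocal Optimized Schwarz Methods for electromagnetics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlocal Optimized Schwarz Method of Claeys, Collino and Parolin obtains its transmission matrices from a coercive auxiliary problem, which may be restricted to a layer of width $\delta$ along the interfaces. We determine the cost of this restriction for lowest order edge elements on quasi-uniform meshes of size $h$. The frequency and the polyhedral partition are fixed, and cross-points are allowed. In three dimensions, the inf-sup constant $\gamma$ of the skeleton formulation is $O(\delta^{1/2})$ with the usual term on the artificial boundary and $O(\delta)$ without it. Both orders are attained if the layers are uniformly Lipschitz and the undecomposed problem is uniformly stable. Under the same stability assumption, we then show that a layer with a fixed, sufficiently large number of elements gives $\gamma\gtrsim1$, once its coefficients are multiplied by scalar weights describing a system of linked wires. The weight of the mass term reaches $h^{-2}$, and this order is necessary if the other weights stay bounded. In two dimensions, every choice of scalar weights in a layer of $L$ elements gives $\gamma=O(h^{c/L})$.

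## Introduction

Non-overlapping Schwarz methods for waves couple subdomains through impedance traces, following Després [11]. Suitable non-local impedances make their convergence geometric [10], and a non-local exchange of traces preserves this property at cross-points [9, 18]. The rate is independent of the mesh as soon as the impedance is uniformly equivalent to the natural trace norm [9, 17]. Recent work on coarse spaces also starts from such an impedance [7].

For Maxwell's equations, Claeys, Collino and Parolin [8, §4.2] take as impedance the Schur complement of a coercive problem posed in a subset $\Omega_j'$ of each subdomain $\Omega_j$. The choice $\Omega'_j=\Omega_j$ gives the required equivalence, but doubles the number of unknowns. They therefore propose a thin layer, closed by a boundary term. In a two-dimensional test [8, §6.1], a layer about three elements thick performs as well as the whole subdomain, and the boundary term is reported to be essential. A layer of five elements is used for acoustics in [3]. A modal study in a simple geometry is given in [17, Chap. 8], which we know through its description in [8]. We are not aware of estimates in terms of the width for general partitions.

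We study how far thin layers can go, and obtain three results. They concern the inf-sup constant $\gamma$ of the skeleton formulation, at fixed frequency, for a fixed partition into Lipschitz polyhedra and quasi-uniform meshes. The medium may be heterogeneous, with or without losses. All lower bounds on $\gamma$ assume that the undecomposed discrete problem is uniformly stable.

First, the layer of [8] is not robust. In three dimensions, a layer of width $\delta$ gives $\gamma\lesssim\delta^{1/2}$ with the boundary term and $\gamma\lesssim\delta$ without it. For uniformly Lipschitz layers both orders are exact (Proposition 2), so the boundary term gains precisely a square root. We do not claim that these exponents are new for separable geometries.

Second, and this is our main result, the loss can be removed without widening the layer as $h\to0$. In three dimensions there is a constant $L$ such that a layer of width $Lh$ gives $\gamma\gtrsim 1$, after the two coefficients of the auxiliary problem are multiplied by piecewise constant scalar weights (Proposition 3). The mesh, the unknowns and the sparsity pattern are unchanged. The weights describe closed magnetic wires linked with electric rings, and the linking numbers encode a multiscale form of the $\mathbf H(\mathrm{curl})$ trace norm. The weight of the mass term reaches $h^{-2}$, which is optimal when the other weights are bounded.

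Third, in two dimensions, a layer of width $Lh$ gives $\gamma\lesssim h^{c/L}$ for all scalar weights, however large or irregular (Proposition 4). Its thickness must therefore be at least of order $|\log h|$ elements.

Several ideas are borrowed. High contrast fibres are known to create non-local effects in three dimensions [5], while planar conductors are more rigid [4]. Milton and Seppecher [16] formally realize discrete networks in Maxwell media, and [19] derives interface conditions for thin wires. Layers optimized through rational approximation appear in [14]. Our routing of wires is in the spirit of area-efficient circuit layouts [15], and we use Whitney forms [20] and averaged line integrals as in [6].

The constant $L$ that we obtain is not small, and we do not present the wired layer as a practical recipe. Mesh-dependent partitions are not covered. Our upper bounds on $\gamma$ limit the Richardson iteration and the coercivity constant, but they are not lower bounds on GMRES iteration counts.

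The article is organized as follows. Section 1 fixes the notation and defines the layers. Section 2 relates $\gamma$ to transmission problems. Section 3 treats layers with bounded weights, Section 4 constructs the wired layer, and Section 5 deals with the plane.

## 1 Sub-domains and auxiliary layers

### 1.1 Mesh and scattering problem

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polyhedron. It is partitioned into fixed Lipschitz polyhedra $\Omega_1,\dots,\Omega_J$, $J\ge2$, whose closures are homeomorphic to balls. We number them so that $\Omega_1$ and $\Omega_2$ share a piece of a face. The simplicial meshes resolve the partition, are shape regular and quasi-uniform, and have maximal diameter $h$.

We write $\mathcal N_h(\omega)$ for the lowest order Nédélec space and $u_e=\int_eu$ for its degrees of freedom. The space of continuous piecewise linear functions is $\mathcal S_h(\omega)$, with nodal interpolant $I_h$. A *broken* field is an element of $\prod_j\mathcal N_h(\Omega_j)$, and its curl is taken in each subdomain. It is *conforming* if it belongs to $\mathcal N_h(\Omega)$. With $\|\cdot\|$ denoting $L^2$ norms, we set
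$$a(u,v):=\int_\Omega\mu^{-1}\operatorname{curl}u\cdot\operatorname{curl}\bar v-\kappa^2\epsilon\,u\cdot\bar v\;-\;\imath\kappa\int_{\partial\Omega}\eta^{-1}(u\times n)\cdot(\bar v\times n),$$
$$\|u\|_\star^2:=\|\operatorname{curl}u\|^2+\|u\|^2+\|u\times n\|^2_{\partial\Omega}.$$
As in [8], $\kappa>0$ and the functions $\epsilon,\mu,\eta$ are bounded, with uniformly positive real parts and non-negative imaginary parts. We always assume that $a$ is non-degenerate on $\mathcal N_h(\Omega)$. For lower bounds on $\gamma$ we also use the uniform stability condition
$$\sup_{v\in\mathcal N_h(\Omega)\setminus\{0\}}|a(u,v)|/\|v\|_\star\gtrsim\|u\|_\star\qquad\forall u\in\mathcal N_h(\Omega).\tag{S}$$

The skeleton $\Gamma$ consists of all edges shared by several subdomains, and possibly of edges on $\partial\Omega$. Let $\Gamma_j$ be the set of its edges lying on $\partial\Omega_j$. The matrix $B$ maps a broken field to its *multi-trace*, the tuple of its degrees of freedom on $\Gamma_1,\dots,\Gamma_J$. A field $u$ is conforming if and only if $Bu$ is a *single trace*, meaning that all copies of each edge carry the same value.

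### 1.2 Layers and transmission matrices

Fix a constant $C_0$. A *layer of width* $\delta$ is a union of elements $\Omega'_j\subset\Omega_j$ with the following properties. It contains all points of $\Omega_j$ within distance $\delta$ of $\partial\Omega_j$, and no point at distance more than $C_0\delta$. Its artificial boundary $\Upsilon_j:=\partial\Omega_j'\setminus\partial\Omega_j$ has measure at most $C_0\ell^{d-1}$ in every ball of radius $\ell$. For $\delta\ge h$ and $C_0$ large enough, the elements meeting the $\delta$-neighborhood of $\partial\Omega_j$ form such a layer. In all cases $h\lesssim\delta$.

The layer is *uniformly Lipschitz* if its closure is $\Xi(\partial\Omega_j\times[0,\delta])$ for a $C_0$-bi-Lipschitz embedding $\Xi:\partial\Omega_j\times[0,1]\to\overline\Omega_j$ with $\Xi(y,0)=y$. This property is used only in Proposition 2.

Take weights $\alpha,\beta>0$ constant on each element, and $\zeta\ge0$ constant on each facet. We define
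$$c_j(u):=\int_{\Omega_j'}\alpha\,\Re\{\mu^{-1}\}|\operatorname{curl}u|^2+\beta\,\kappa^2\Re\{\epsilon\}|u|^2+\int_{\Upsilon_j}\zeta\kappa|u\times n|^2+\int_{\partial\Omega_j\cap\partial\Omega}\Re\{\kappa/\eta\}|u\times n|^2 .$$
The transmission matrix is $T=\operatorname{diag}(T_j)$, where
$$\|g\|_{T_j}^2:=\min\{c_j(u):u\in\mathcal N_h(\Omega'_j),\ u_e=g_e\ \forall e\in\Gamma_j\}.$$
The construction of [8] corresponds to $\alpha=\beta=1$ and $\zeta\asymp1$. The reference norm on multi-traces is $|g|_\star:=\min\{\|u\|_\star:Bu=g\}$.

Constants, including those hidden in $\lesssim$ and $\asymp$, may depend on the partition, $\kappa,\epsilon,\mu,\eta$, the mesh regularity, $C_0$, and the constant in (S) when it is assumed. They never depend on $h$, $\delta$ or the weights.

## 2 The skeleton formulation and its inf-sup constant

Let $A$ be the matrix of $a$ on broken fields, and let $P$ be the $T$-orthogonal projection onto single traces. Put
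$$\Pi:=2P-I,\qquad S:=I+2\imath B(A-\imath B^\top TB)^{-1}B^\top T.$$
By [8, §3], $S$ is well defined, $\|\Pi S\|_T\le1$, and the matrix $I+\Pi S$ of the skeleton formulation is invertible. We study
$$\gamma:=\min_{p\neq0}\frac{\|(I+\Pi S)p\|_T}{\|p\|_T}\in(0,2].$$

Expanding $\|\Pi Sp\|_T^2\le\|p\|_T^2$ shows that the coercivity constant of [8, Prop. 2] lies between $\gamma^2/2$ and $\gamma$. It also shows that the Richardson matrix $E=I-r(I+\Pi S)$, $0<r<1$, satisfies $\|E\|_T^2\le1-r(1-r)\gamma^2$. Conversely, telescoping $p-E^np$ gives $\|E^n\|_T\ge1-nr\gamma$. Thus this iteration converges uniformly in the $T$-norm if and only if $\gamma\gtrsim1$.

We shall test $\gamma$ with two transmission problems. For a multi-trace $g$, let $u^g$ be the broken field such that $Bu^g-g$ is a single trace and $a(u^g,v)=0$ for all conforming $v$. For a multi-trace $f$, let $u_f$ be the conforming field such that $a(u_f,v)=f^\top B\bar v$ for all conforming $v$. Part (ii) below is the estimate of [9, Prop. 10.4], adapted to our notation.

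**Lemma 1.**

*(i) We have $|a(u^g,u^g)|\le2\gamma^{-1}\|g\|_T^2$ and $|a(u_f,u_f)|\le2\gamma^{-1}\|f\|_{T^{-1}}^2$.*

*(ii) If (S) holds and $t^{-1}|g|_\star^2\le\|g\|_T^2\le t|g|_\star^2$ for all $g$, then $\gamma\gtrsim1/t$.*

**Proof:** Given $p$, set $u=(A-\imath B^\top TB)^{-1}B^\top Tp$ and $m=p+\imath Bu$. Then $a(u,v)=(m,Bv)_T$ for every broken $v$, and
$$b:=(I+\Pi S)p=2Pm-2\imath(I-P)Bu .$$
Moreover
$$\|p\|_T^2=\|m\|_T^2+\|Bu\|_T^2-2\Im a(u,u)\ge\|m\|_T^2+\|Bu\|_T^2.$$

If $b=-2\imath(I-P)g$, then $Pm=0$ and $u=u^g$. Hence $a(u,u)=(m,g)_T$, with $\|m\|_T\le2\gamma^{-1}\|g\|_T$. If $b=2PT^{-1}f$, then $u=u_f$ and $\|Bu\|_T\le2\gamma^{-1}\|f\|_{T^{-1}}$. This proves (i).

For (ii), lift $(I-P)Bu$ to a field $G$ with $\|G\|_\star\le t^{1/2}\|b\|_T$. The field $u-G$ is conforming, and $|a(u,v)|=|(Pm,Bv)_T|\le t^{1/2}\|b\|_T\|v\|_\star$ for conforming $v$. So (S) gives $\|u\|_\star\lesssim t^{1/2}\|b\|_T$. We have $\|Bu\|_T\le t^{1/2}\|u\|_\star$, and testing with the minimal lifting of $m$ gives $\|m\|_T\lesssim t^{1/2}\|u\|_\star$. Therefore $\|p\|_T\lesssim t\|b\|_T$. $\Box$

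## 3 Layers with bounded weights

In this section and the next, $d=3$.

### 3.1 A general upper bound

Since $a$ is indefinite, Lemma 1(i) becomes useful only after finitely many modes are discarded. We need the following form of discrete compactness, where $\mathcal S_h^0:=\mathcal S_h(\Omega)\cap H^1_0(\Omega)$.

**Lemma 2.** *For every $\theta>0$ there is $N$ such that, for small $h$, the estimate*
$$\min_{\varphi\in\mathcal S^0_h}\|v-\nabla\varphi\|\le\theta\,(\|\operatorname{curl}v\|+\|v\times n\|_{\partial\Omega})$$
*holds on a subspace of $\mathcal N_h(\Omega)$ of codimension at most $N$.*

**Proof:** Write $v=\nabla\varphi+q$ with $\varphi\in H_0^1(\Omega)$ and $\operatorname{div}q=0$. We require that $q$ have zero flux through each component of $\partial\Omega$. Then $q=\operatorname{curl}\Psi$ with $\|\Psi\|_{H^1}\lesssim\|q\|$, by [2, Lemma 3.5]. Integrating $\|q\|^2=(v,\operatorname{curl}\Psi)$ by parts yields
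$$\|q\|\lesssim\|\operatorname{curl}v\|_{H^1(\Omega)'}+\|v\times n\|_{H^{-1/2}(\partial\Omega)} .$$
Both norms on the right are compact relative to $L^2$ norms. Finitely many linear conditions, independent of $h$, therefore make them smaller than any prescribed multiple of these $L^2$ norms.

By [6], there are uniformly $L^2$-bounded projections $\pi_h$ onto $\mathcal N_h(\Omega)\cap\mathbf H_0(\operatorname{curl})$ that map $\nabla H_0^1$ into $\nabla\mathcal S_h^0$. Let $v^\partial$ retain only the degrees of freedom of $v$ on $\partial\Omega$, so that $\|v^\partial\|\lesssim h^{1/2}\|v\times n\|_{\partial\Omega}$. The identity $v-\pi_h\nabla\varphi=v^\partial+\pi_h(q-v^\partial)$ concludes the proof. $\Box$

**Proposition 1.** *Let $d=3$. There are $c,C>0$ such that, for all layers of width $\delta$, all weights and all $\ell\in[Ch,c]$,*
$$\gamma\lesssim\frac\delta\ell\max\alpha+\ell\,(\delta\max\beta+\max\zeta).\tag{1}$$

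**Proof:** Choose coordinates in which $\Omega_1$ and $\Omega_2$ are locally $\{x_3>0\}$ and $\{x_3<0\}$. Fix a real $\chi\in C_c^\infty$, supported in the unit ball and not identically zero on $\{x_3=0\}$. Let $\theta$ be a small constant and let $N$ be given by Lemma 2. For $c$ small, we can pick interface points $y_0,\dots,y_N$ whose balls of radius $2\ell$ are disjoint and far from the rest of the skeleton and from $\partial\Omega$.

For $t\in\mathbb C^{N+1}$, let $G$ be the edge interpolant of $\sum_it_i\chi((x-y_i)/\ell)\,e_1$ in $\Omega_1$, and zero in the other subdomains. Put $g=BG$ and $u=u^g$. Scaling gives $\|G\|^2\lesssim\ell^3|t|^2$, $\|\operatorname{curl}G\|^2\lesssim\ell|t|^2$ and
$$\|g\|_T^2\le c_1(G)\lesssim(\delta\max\alpha+\delta\ell^2\max\beta+\ell^2\max\zeta)|t|^2.\tag{2}$$

Let $\psi_i(x)=(\partial_2\chi)((x-y_i)/\ell)$. Since $u-G$ is conforming,
$$\int_\Omega\operatorname{curl}u\cdot\nabla\psi_i=\int_{\partial\Omega_1}(\operatorname{curl}G\cdot n)\,\psi_i=t_i\Big(\ell\int_{x_3=0}(\partial_2\chi)^2+O(h)\Big).$$
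As $\|\nabla\psi_i\|^2\asymp\ell$, for $C$ large this gives $\|\operatorname{curl}u\|^2\gtrsim\ell|t|^2$.

Now choose $t\ne0$ so that $u-G$ lies in the subspace of Lemma 2. We have $(\epsilon u,\nabla\varphi)=0$ for all $\varphi\in\mathcal S_h^0$, hence $\|u\|\lesssim\|u-\nabla\varphi\|$. Together with the bounds on $G$, this yields
$$\|u\|\lesssim(\ell+\theta)(\|\operatorname{curl}u\|+\|u\times n\|_{\partial\Omega}).$$
The values of $\mu^{-1}$ and $-\imath/\eta$ stay away from $0$ and lie in a common sector of opening less than $\pi$. For $\theta$ and $c$ small, it follows that $|a(u,u)|\gtrsim\|\operatorname{curl}u\|^2\gtrsim\ell|t|^2$. Lemma 1(i) and (2) give (1). $\Box$

### 3.2 The role of the boundary term

We use two published facts about a subdomain $D=\Omega_j$.

* If a field $W\in\mathbf H(\operatorname{curl},D)$ has a discrete tangential trace, then some field of $\mathcal N_h(D)$ has the same trace and norm $\lesssim\|W\|_{\mathbf H(\operatorname{curl})}$; see [1].
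* Every $U\in\mathcal N_h(D)$ can be written $U=v+\nabla\varphi$ with $\varphi\in\mathcal S_h(D)$, in such a way that
$$h^{-1}\|v-\Psi\|+\|\Psi\|_{H^1}+\|\varphi\|_{H^1}\lesssim\|U\|_{\mathbf H(\operatorname{curl})}$$
for some $\Psi\in\mathcal S_h(D)^3$; see [12, 13].

**Proposition 2.** *Let $d=3$, $\alpha=\beta=1$, and let $\delta$ be small. Then*
$$\gamma\lesssim\delta^{1/2}\quad\text{if }\zeta\asymp1,\qquad\qquad\gamma\lesssim\delta\quad\text{if }\zeta=0 .$$
*If (S) holds and the layers are uniformly Lipschitz, the reverse inequalities hold as well.*

**Proof:** The upper bounds are (1) with $\ell=\delta^{1/2}$ and $\ell=c$ respectively. For the lower bounds we check the hypothesis of Lemma 1(ii). We work in the coordinates $(y,z)$ given by $\Xi$. All constructions preserve the tangential trace on $\partial D$, so the term on $\partial\Omega$ plays no role. Suppose first that $\zeta\asymp1$, and put $\ell=\delta^{1/2}$.

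*From the layer to the subdomain.* Given $u\in\mathcal N_h(\Omega_j')$, set $\varphi(y,z)=-\int_z^\delta u_z(y,s)\,ds$ and $w=u-\nabla\varphi$. Then $\varphi=0$ on $\Upsilon_j$ and $w_z=0$. The tangential part of $w$ equals that of $u$ on $\Upsilon_j$, and its $z$-derivative consists of components of $\operatorname{curl}u$. Hence
$$\|w\|^2\lesssim\delta\|u\times n\|^2_{\Upsilon_j}+\delta^2\|\operatorname{curl}u\|^2\lesssim\delta\,c_j(u).$$
Pull $w$ back by $(y,z)\mapsto(y,\delta z/\ell)$, multiply by $1-z/\ell$, and extend by zero beyond $z=\ell$. The resulting field $W$ satisfies
$$\|W\|^2_{\mathbf H(\operatorname{curl})}\lesssim(\ell/\delta)\big(\|\operatorname{curl}u\|^2+\ell^{-2}\|w\|^2\big)\lesssim\delta^{-1/2}c_j(u).$$
With $\varphi$ extended by zero, $W+\nabla\varphi$ has the trace of $u$. Thus $|g|_\star^2\lesssim\delta^{-1/2}\|g\|_T^2$.

*From the subdomain to the layer.* Let $U=v+\nabla\varphi$ be decomposed as above, with $\|U\|_{\mathbf H(\operatorname{curl})}=1$. Extend $\varphi$ to $H^1(\mathbb R^3)$, let $\varphi^\ell$ be its mollification at scale $\ell$, and put $\xi=\varphi-I_h\varphi^\ell$. Then $\|\xi\|\lesssim\ell$ and $\|\xi\|_{H^1}\lesssim1$. The multiplicative trace inequality on the surfaces $z=\text{const}$ gives $\|\xi\|_{\Omega_j'}^2\lesssim\delta\ell$.

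The field $u=U-\nabla I_h(z\xi/\delta)$ therefore has squared $\mathbf H(\operatorname{curl},\Omega_j')$ norm $\lesssim\ell/\delta$. On $\Upsilon_j$, its tangential trace is that of $v+\nabla I_h\varphi^\ell$. Trace and inverse inequalities give $\|v\times n\|_{\Upsilon_j}\lesssim1$. At each point, $|\nabla I_h\varphi^\ell|^2$ is bounded by a multiple of the mean of $|\nabla\varphi|^2$ over a ball of radius $2\ell$, so its integral over $\Upsilon_j$ is $\lesssim1/\ell$. Thus $\|g\|_T^2\lesssim\delta^{-1/2}|g|_\star^2$.

If $\zeta=0$, restriction to the layer gives $\|g\|_T\lesssim|g|_\star$. The first construction, with $w=u$, $\varphi=0$ and $\ell=1$, gives $|g|_\star^2\lesssim\delta^{-1}\|g\|_T^2$. $\Box$

## 4 A wired layer

We first express the trace norm through a sparse sum of squares that involves all scales. We then realize each variable of this sum as the flux carried by a closed magnetic wire, and each square as the energy of an electric ring linked with the relevant wires.

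### 4.1 A multiscale energy

Fix $D=\Omega_j$ and $M=\partial D$. Take a fixed triangulation of $M$ and cut each triangle into three quadrilaterals. Identify each of them with the unit square by a piecewise affine map that is affine on the sides. A piecewise affine bicollar identifies a neighborhood of $M$ with $M\times[-1,1]$, positive heights lying in $D$. These maps are bi-Lipschitz and independent of the mesh. Geometric descriptions refer to these coordinates unless they are called Euclidean.

Let $H=2^{-n}$ satisfy $K_0h\le H<2K_0h$, where $K_0$ is fixed in §4.2. Consider the closed dyadic squares $Q\subset M$ of side $\ell_Q=2^{-k}$, $k_0\le k\le n$. The fixed integer $k_0$ is large enough for all balls used below to lie in the bicollar. Set
$$W_Q:=Q\times[\ell_Q/2,\ell_Q]\quad(k<n),\qquad W_Q:=Q\times[0,H]\quad(k=n).$$
The boxes of the second kind are called *cells*. Two squares are *adjacent* if their boxes touch. Their generations then differ by at most one. Boxes that do not touch are at distance $\gtrsim\max(\ell_Q,\ell_{Q'})$.

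Let $e$ range over the pairs of adjacent squares, each with a chosen orientation, and $f$ over the triples of pairwise adjacent squares. Write $\ell_e$ and $\ell_f$ for the side of their first member. For an antisymmetric family $x=(x_{QQ'})$, put $(dx)_{QQ'Q''}=x_{QQ'}+x_{Q'Q''}+x_{Q''Q}$ and
$$\mathcal E(x):=\sum_e\ell_e|x_e|^2+\sum_f\ell_f^{-1}|(dx)_f|^2=:\sum_m\nu_m|\lambda_m(x)|^2,\qquad\lambda_m(x)=\sum_en_{me}x_e .$$
Here $n_{me}\in\{0,\pm1\}$ and $H\le\nu_m\le H^{-1}$. Each $e$ occurs in $O(1)$ terms, and $\nu_m\ell_e\lesssim1$ whenever $n_{me}\neq0$.

A pair $e=(Q,Q')$ is *fine* if both squares have generation $n$ and share a side. Let $p_Q$ be the centre of the cell $W_Q$. The *leg* of $Q$ is the vertical segment from $p_Q$ down to $M$. For a fine pair, $\omega_e$ is the segment from $p_Q$ to $p_{Q'}$, and the union of these segments is the *grid*. The *window* of $e$ is the vertical rectangle between $\omega_e$ and $M$. We orient its boundary as $\pi_e-\omega_e$, where $\pi_e$ goes down the leg of $Q$, along $M$, and up the leg of $Q'$.

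Edge element fields can be integrated along any polygon, and they satisfy Stokes' formula on polyhedral surfaces. Denote by $[X]$ the union of the elements of $D$ that meet a set $X$. Let $\omega$ be a polygon of length $O(h)$, and let $\Sigma$ be a surface with area $O(h^2)$ in each element. Inverse inequalities give
$$\Big|\int_\omega u\Big|^2\lesssim h^{-1}\|u\|^2_{[\omega]},\qquad\Big|\int_\Sigma\operatorname{curl}u\cdot n\Big|^2\lesssim h^{-1}|\Sigma|\,\|\operatorname{curl}u\|^2_{[\Sigma]}.\tag{3}$$
We extend fields $U\in\mathcal N_h(D)$ to the bicollar by pulling back under $(y,z)\mapsto(y,|z|)$. If $\omega$ is closed, spanning it by a cone gives
$$\Big|\oint_\omega U\Big|^2\lesssim h\,\|\operatorname{curl}U\|^2_{\{\operatorname{dist}(\cdot,\omega)\le Ch\}}.\tag{4}$$

**Lemma 3.** *For every $U\in\mathcal N_h(D)$ there is $x$ with $\mathcal E(x)\lesssim\|U\|^2_{\mathbf H(\operatorname{curl})}$ and $x_e=\int_{\omega_e}U$ for all fine pairs.*

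**Proof:** For $Q$ of generation $n$, put $Y_Q=p_Q$. For the other squares, let the $Y_Q$ be independent random points, uniform in the Euclidean ball of radius $\ell_Q$ about the centre of $Q$. Define $x_{QQ'}$ as the expected integral of $U$ along the Euclidean segment from $Y_Q$ to $Y_{Q'}$. Then $(dx)_f$ is the expected flux of $\operatorname{curl}U$ through a triangle.

Let $Q$ be the first member of $e$ or $f$, and let $\mathcal B_Q\supset W_Q$ be a ball of radius $C\ell_Q$ about its centre. If all points involved are random, each convex combination of them has a coefficient at least $1/3$, hence a density $\lesssim\ell_Q^{-3}$. It follows that
$$|x_e|\lesssim\ell_Q^{-2}\int_{\mathcal B_Q}|U|,\qquad|(dx)_f|\lesssim\ell_Q^{-1}\int_{\mathcal B_Q}|\operatorname{curl}U| .$$
In the remaining case $\ell_Q\asymp h$, and the same bounds follow from inverse inequalities.

Let $\mathcal M$ be the Hardy–Littlewood maximal operator. The two terms of $\mathcal E$ are bounded by multiples of $\|\mathcal MU\|^2_{W_Q}$ and $\|\mathcal M\operatorname{curl}U\|_{W_Q}^2$. The boxes have disjoint interiors and $\mathcal M$ is bounded on $L^2$, so $\mathcal E(x)\lesssim\|U\|_{\mathbf H(\operatorname{curl})}^2$. Finally, replace $x_e$ by $\int_{\omega_e}U$ on fine pairs. By (4), this correction has energy $\lesssim\|\operatorname{curl}U\|^2$. $\Box$

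For each mesh vertex $b\in M$, choose a square $Q(b)\ni b$ of generation $n$.

**Lemma 4.** *For every $x$ there is $U\in\mathcal N_h(D)$ with $\|U\|_{\mathbf H(\operatorname{curl})}^2\lesssim\mathcal E(x)$ and $U_{[b,b']}=x_{Q(b)Q(b')}$ on all edges $[b,b']\subset M$.*

**Proof:** Take a partition of unity $(\theta_Q)$ on $M\times[0,2^{-k_0}]$, with $\theta_Q$ supported in the $c\ell_Q$-neighborhood of $W_Q$ and $|\nabla\theta_Q|\lesssim1/\ell_Q$. For $c$ small and $K_0$ large, squares whose neighborhoods meet a common element are adjacent or equal. At vertices $b\in M$, redefine $\theta_Q(b)$ to be $1$ if $Q=Q(b)$ and $0$ otherwise. Since $H\asymp h$, we still have $|\theta_Q(b)-\theta_Q(b')|\lesssim h/\ell_Q$ on every edge. Put
$$U_{[b,b']}:=\sum_{Q,Q'}\theta_Q(b)\theta_{Q'}(b')\,x_{QQ'}.$$
The circulation of $U$ around a face $[b,b',b'']$ is $\sum\theta_Q(b)\theta_{Q'}(b')\theta_{Q''}(b'')(dx)_{QQ'Q''}$. By antisymmetry, in both sums we may subtract $\theta(b)$ from $\theta(b')$ and from $\theta(b'')$.

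On an element $\tau$ where the active squares have size about $\ell$, this gives
$$\|U\|^2_\tau\lesssim h\,(h/\ell)^2\max|x_e|^2,\qquad\|\operatorname{curl}U\|_\tau^2\lesssim h^{-1}(h/\ell)^4\max|(dx)_f|^2,$$
the maxima being over active pairs and triples. Each square is active on $O((\ell/h)^3)$ elements, so the sum over $\tau$ is $\lesssim\mathcal E(x)$. It remains to multiply the degrees of freedom by the midpoint values of a fixed Lipschitz cut-off, equal to $1$ on $M$ and to $0$ above height $2^{-k_0-1}$. This operation is bounded in $\mathbf H(\operatorname{curl})$. $\Box$

### 4.2 Layout of the wires

The wires of all scales fit into a single sheet of cells.

**Lemma 5.** *There is an even integer $q$, independent of $n$, with the following property. In the cubical lattice of step $H/q$ on $M\times(0,H)$, one can find an oriented square $\Delta_m$ for each term $m$, and an oriented simple closed curve $K_e$ for each pair $e$, such that:*

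*(a) The $\Delta_m$ are disjoint. Each lies inside a cell, strictly above the grid. Each cell contains $O(1)$ of them.*

*(b) The $K_e$ are disjoint. They avoid the rings $\partial\Delta_m$, the grid, the legs and the vertical edges of the cells.*

*(c) $K_e$ crosses $\Delta_m$ exactly once, with sign $n_{me}$, if $n_{me}\ne0$. If $e$ is fine, $K_e$ crosses its window exactly once, positively. It meets no other square $\Delta_m$ and no other window.*

*(d) $K_e$ and the surfaces it crosses lie in a union $Z_e$ of $O(\ell_e/H)$ cells, with $K_e$ in its interior. Each cell belongs to $O(1)$ of the sets $Z_e$.*

**Proof:** The *cross* of a square $Q$ is the set of cells over $Q$ whose base touches one of its two midlines. It has $O(\ell_Q/H)$ cells and is connected through their walls. A dyadic line is a midline for at most one generation, so each cell belongs to at most five crosses.

Call *step* a move between a square and its parent, or between two squares of the same generation with a common side. The crosses of two squares one step apart have a connected union. Any two adjacent squares are at most $s_0$ steps apart, where $s_0$ depends only on the quadrangulation.

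Place $\Delta_m$ in a cell of the cross of the first square of the term $m$. Let $Z_e$ be the union of the crosses of all squares at most $s_0$ steps from the first square of $e$. This set is connected through walls, and it contains every surface that $K_e$ must cross. The counting statements in (a) and (d) hold.

The curve $K_e$ follows a closed walk around a spanning tree of $Z_e$. This walk visits each cell between one and four times, and we assign each required crossing to one visit. All walks together traverse a given wall $O(1)$ times. Give each traversal its own point on the vertical midline of that wall, above the grid. After scaling by $1/H$, these points and the squares $\Delta_m$ can be taken from fixed finite lists with rational coordinates.

In each cell, we must now join boundedly many pairs of points by arcs with prescribed crossings. The complement of the squares and windows in the open cell is connected, so polygonal arcs with these crossings exist. In dimension three, a small perturbation makes them simple and disjoint. They can then be replaced by paths in a sufficiently fine lattice. Only finitely many patterns occur, independently of $n$, so one value of $q$ serves for all. $\Box$

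Put $\rho=H/(4q)$, and measure distances with the path metric induced by the maximum norm. The closed $\rho$-neighborhoods $N_e$ of the curves $K_e$ are disjoint solid tori. They meet the squares and windows only in one cross-section per crossing. We now fix $K_0$ large enough for Lemma 4, and so that elements have diameter at most $\rho/4$ in this metric. The sets $[K_e]$, $[\partial\Delta_m]$ and $[\mathrm{grid}]$ are then disjoint from each other and from $[M]$.

### 4.3 Definition and analysis of the weights

Let $\Lambda:=[M\times[0,H]]$. Choose $L$ so that $\Lambda$ and its neighboring elements lie within distance less than $Lh$ of $M$. In any layer of width $\delta\ge Lh$ we set
$$\alpha:=\begin{cases}h^2&\text{on each }[K_e]\text{ and outside }\Lambda,\\1&\text{elsewhere},\end{cases}\qquad\beta:=\begin{cases}h^{-2}&\text{on }[\mathrm{grid}],\\ \nu_m/h&\text{on }[\partial\Delta_m],\\1&\text{elsewhere}.\end{cases}\tag{5}$$

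**Proposition 3.** *Let $d=3$. There is $L$, depending only on the partition, such that the following holds for small $h$. For all layers of width $\delta\ge Lh$ and every $\zeta\ge0$, the weights (5) satisfy $\alpha\in\{h^2,1\}$, $1\le\beta\le h^{-2}$ and*
$$\|g\|_T\asymp|g|_\star\qquad\text{for all multi-traces }g.$$
*In particular, $\gamma\gtrsim1$ under (S).*

*Conversely, if $\delta\lesssim h$ and the weights $\alpha,\zeta$ are uniformly bounded, then $\gamma\gtrsim1$ requires $\max\beta\gtrsim h^{-2}$ as $h\to0$.*

**Proof:** The converse follows from (1) with $\ell=C'h$ and $C'$ large. By Lemma 1(ii), it remains to prove the norm equivalence. As before, our constructions preserve the whole tangential trace on $M$, and we ignore the term on $\partial\Omega$.

*Step 1: reading the variables.* Let $u\in\mathcal N_h(\Omega_j')$. Define $x_e$ as the flux of $\operatorname{curl}u$ through one cross-section of $N_e$, oriented by $K_e$. The fluxes through two cross-sections differ by the flux through a part of $\partial N_e$, whose area is $\lesssim\ell_eh$.

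Let $\Delta$ be a square $\Delta_m$ or a window, and let $\Delta\cdot K_e$ denote the signed crossing number. The surfaces $\partial N_e$ and $\Delta\setminus\bigcup_eN_e$ meet only elements where $\alpha=1$. Stokes' formula and (3) give
$$\Big|\oint_{\partial\Delta}u-\sum_e(\Delta\cdot K_e)\,x_e\Big|^2\lesssim\sum_{e:\,K_e\cap\Delta\neq\emptyset}\ell_e\,\|\alpha^{1/2}\operatorname{curl}u\|^2_{[Z_e]}.\tag{6}$$
By (3) and the choice of $\beta$,
$$\sum_m\nu_m\Big|\oint_{\partial\Delta_m}u\Big|^2+h^{-1}\sum_{e\text{ fine}}\Big|\int_{\omega_e}u\Big|^2\lesssim c_j(u).$$
Multiply (6) by $\nu_m$ for the squares and by $h^{-1}$ for the windows, and sum. Since $\nu_m\ell_e\lesssim1$ and the $Z_e$ have bounded overlap,
$$\mathcal E(x)+h^{-1}\sum_{e\text{ fine}}\Big|\int_{\pi_e}u-x_e\Big|^2\lesssim c_j(u).\tag{7}$$

*Step 2: extension to the subdomain.* For a vertex $b\in M$, let $\varphi(b)$ be the integral of $u$ from $p_{Q(b)}$ down the leg, and then along a segment of $Q(b)$ to $b$. As $\beta\ge1$, (3) gives $h\sum_b|\varphi(b)|^2\lesssim c_j(u)$. On the edges of $M$, put
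$$r_{[b,b']}:=u_{[b,b']}+\varphi(b)-\varphi(b')-x_{Q(b)Q(b')}.$$

The squares $Q(b)$ and $Q(b')$ share a corner. They are joined by a chain of $O(1)$ fine pairs $e_i$ around that corner. In the expression $u_{[b,b']}+\varphi(b)-\varphi(b')-\sum_i\int_{\pi_{e_i}}u$ the legs cancel. What remains is a circulation along a closed polygon in $M$, hence a flux through a part of $M$ of area $O(h^2)$, where $\alpha=1$. Also, $\sum_ix_{e_i}-x_{Q(b)Q(b')}$ is a sum of $O(1)$ values $(dx)_f$ of generation $n$. So (3) and (7) give $h^{-1}\sum|r_{[b,b']}|^2\lesssim c_j(u)$.

Extend $\varphi$ and $r$ by zero interior degrees of freedom, and let $U$ be given by Lemma 4. The field $U+\nabla\varphi+r$ has the trace of $u$, and its squared $\mathbf H(\operatorname{curl},D)$ norm is $\lesssim c_j(u)$. This proves $|g|_\star\lesssim\|g\|_T$.

*Step 3: loading the wires.* Conversely, let $U\in\mathcal N_h(D)$ and take $x$ from Lemma 3. Sweep $K_e$ vertically up to height $1$ to obtain an oriented surface. Define $v^e\in\mathcal N_h(\Lambda)$ by letting its degree of freedom on an edge be the intersection number of that edge with this surface. These numbers are computed after an arbitrarily small generic displacement of the mesh vertices.

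The circulation of $v^e$ around a face is then the intersection number of the face with $K_e$, for the appropriate orientation of the surface. Hence $\operatorname{curl}v^e$ is supported in $[K_e]$, and $\oint_{\partial\Delta}v^e=\Delta\cdot K_e$ for all squares and windows. The swept surface avoids $M$ and the legs, so $v^e$ vanishes near them. Its degrees of freedom are bounded and vanish outside $[Z_e]$, so $\|v^e\|^2\lesssim\ell_e$.

The field $w:=U+\sum_ex_ev^e$ has the trace of $U$. By bounded overlap, $\|w\|_\Lambda^2\lesssim\|U\|^2+\mathcal E(x)$. For a fine pair $e$, the circulation around the window gives $\int_{\omega_e}(w-U)=-x_e$. Therefore
$$\int_{\omega_e}w=0.\tag{8}$$

*Step 4: a change of gauge.* We define $\psi\in\mathcal S_h$ by its nodal values. For a vertex $b$ of $[\mathrm{grid}]$, $\psi(b)$ is the integral of $w$ along the segment from the centre of a cell containing $b$ to $b$. For a vertex of $[\partial\Delta_m]$, it is the integral of $w$ from a base point of the ring, along less than one turn, and then along a shortest segment to $b$. At all other vertices $\psi=0$. By (3), $\|\nabla\psi\|\lesssim\|w\|_\Lambda$. Put $u=w-\nabla\psi$ on $\Lambda$, and let its other degrees of freedom vanish.

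By (8), each degree of freedom of $u$ in $[\mathrm{grid}]$ is the circulation of $w$ along a closed polygon of length $O(h)$. This polygon is contractible in the $\rho$-neighborhood of the grid, where all the $v^e$ are curl-free. So only $U$ contributes. Likewise, each degree of freedom in $[\partial\Delta_m]$ is a circulation of $U$ along a polygon of length $O(h)$, plus a bounded multiple of $\lambda_m(x)$. Since $\|u\|_\tau^2\asymp h\sum_{[b,b']\subset\tau}|u_{[b,b']}|^2$ and $\nu_mh\le1$, estimate (4) yields
$$h^{-2}\|u\|^2_{[\mathrm{grid}]}+\sum_m\frac{\nu_m}h\|u\|^2_{[\partial\Delta_m]}\lesssim\|\operatorname{curl}U\|^2+\mathcal E(x).$$

The rest of the mass term is $\lesssim\|u\|^2\lesssim\|w\|^2_\Lambda$. Where $\alpha=1$ we have $\operatorname{curl}u=\operatorname{curl}U$. Where $\alpha=h^2$ we use $h^2\|\operatorname{curl}u\|^2\lesssim\|u\|^2$. Finally, $u\times n=0$ on $\Upsilon_j$. Hence $c_j(u)\lesssim\|U\|^2_{\mathbf H(\operatorname{curl})}$, which proves $\|g\|_T\lesssim|g|_\star$. $\Box$

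With $\delta=Lh$, the auxiliary problems have $O(h^{-2})$ unknowns, the same order as the skeleton itself.

## 5 The two-dimensional case

Let now $d=2$, as in the thin layer experiment of [8]. There $\kappa\delta$ stays above $0.2$, so that experiment does not conflict with the asymptotic result below.

### 5.1 Reduction to a resistor network

**Lemma 6.** *Consider the broken fields $u$ such that $a(u,v)=0$ whenever $v$ has zero tangential trace on every $\partial\Omega_j$. There is $N$ such that, for small $h$, we have $|a(u,u)|\gtrsim\|u\|_\star^2$ on a subspace of these fields of codimension at most $N$.*

**Proof:** Require that $\operatorname{curl}u$ have zero mean in each $\Omega_j$. A bounded right inverse of the divergence, rotated by a right angle, gives $\Psi\in H_0^1(\Omega_j)^2$ with $\operatorname{curl}\Psi=\operatorname{curl}u$. Given $\theta>0$, Rellich's theorem provides finitely many further conditions ensuring $\|\Psi\|\le\theta\|\operatorname{curl}u\|$. The edge interpolant $v$ of $\Psi$ has the same curl, and $\|v\|\lesssim(\theta+h)\|\operatorname{curl}u\|$. So $a(u,v)=0$ gives $\|\operatorname{curl}u\|\lesssim(\theta+h)\|u\|$. Since $\epsilon$ and $\imath/\eta$ lie in the first quadrant and stay away from $0$, the result follows for small $\theta$. $\Box$

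By scaling on each triangle, there are positive numbers $a_\tau,b_e$ such that
$$c_1(u)\asymp\sum_\tau a_\tau\Big|\oint_{\partial\tau}u\Big|^2+\sum_eb_e|u_e|^2,$$
uniformly in the weights. Orient the edges of $\Gamma_1$ along $\partial\Omega_1$. We form a network whose nodes are the triangles of $\Omega_1'$ and the edges of $\Gamma_1$, the latter being called *terminals*. Each mesh edge $e$ links two nodes $e^\pm$. These are its two triangles if it is interior, and its triangle and the terminal $e$ if $e\in\Gamma_1$. Every other boundary edge links its triangle to a ground of potential $0$. Put
$$\mathcal D(V):=\sum_\tau\frac{|V_\tau|^2}{a_\tau}+\sum_e\frac{|V_{e^+}-V_{e^-}|^2}{b_e},\qquad\mathcal R(f):=\min\{\mathcal D(V):V=f\text{ on the terminals}\}.$$
In the formula $\|f\|^2_{T_1^{-1}}=\max_u\big(2\Re\sum_{e\in\Gamma_1}f_e\bar u_e-c_1(u)\big)$, we substitute the equivalent form of $c_1$ and write $-a_\tau|s|^2=\min_{V_\tau}(|V_\tau|^2/a_\tau-2\Re V_\tau\bar s)$. Exchanging the extrema gives
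$$\|f\|_{T_1^{-1}}^2\asymp\mathcal R(f).$$

The minimizer $V$ is called the harmonic extension of $f$. By the maximum principle, this extension preserves order and maps data in $[0,1]$ to values in $[0,1]$. Consequently the bilinear form of $\mathcal R$ is non-positive on two non-negative vectors with disjoint supports.

Fix a straight segment of $\partial\Omega_1\cap\partial\Omega_2$ that is short compared with its distance to the other sides of the partition. Let $s$ be the abscissa along it. Put $\chi(r)=\min(1,(2-r)_+)$. The *bump* $f^{s,\ell}$ has on each terminal $e$ the mean value over $e$ of $\chi(|\cdot-s|/\ell)$.

**Lemma 7.** *There is a constant $C_1$ such that, for small $h$ and $t:=C_1/\gamma$, some subsegment $\sigma$ of fixed length has the following properties.*

*(a) $\mathcal R(f^{s,\ell})\le t$ whenever $\ell\ge h$ and $[s-3\ell,s+3\ell]\subset\sigma$.*

*(b) Let $I$ be an interval of length $\lambda\ge h$ whose concentric dilation $10I$ lies in $\sigma$. Let $f\ge0$ be supported on the edges meeting $I$, and equal to $1$ on those meeting some subinterval of length $\lambda/6$. Then $\mathcal R(f)\ge1/t$.*

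**Proof:** Take $4N+1$ disjoint subsegments of equal fixed length. We show that (a) fails on at most $3N$ of them and (b) on at most $N$.

Suppose that $3N+1$ subsegments carry bumps $f_i$ with $\mathcal R(f_i)>t$. Their Gram matrix for $\mathcal R$, scaled to unit diagonal, is positive and has non-positive off-diagonal entries. By the Perron–Frobenius theorem its eigenvalues lie in $[0,2]$. Their mean is $1$, so at least a third of them are $\ge1/2$. Thus $f=\sum x_if_i$ satisfies $\mathcal R(f)\ge t|x|^2/2$ on a space of dimension greater than $N$.

Choose $x\ne0$ in this space so that Lemma 6 applies to $u^g$, where $g=T_1^{-1}f$ on $\Gamma_1$ and $g=0$ on the other $\Gamma_j$. Let $\psi$ be the same combination of the radial functions that define the bumps. Then $\|\psi\|_{H^1(\mathbb R^2)}\lesssim|x|$. Stokes' formula in $\Omega_1$ and $\Omega_2$, followed by Lemmas 6 and 1(i), gives
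$$\|g\|_T^2=\bar f^\top g=\int_\Omega\operatorname{curl}(\bar\psi u^g)\lesssim|x|\,\|u^g\|_\star\lesssim|x|\,\gamma^{-1/2}\|g\|_T .$$
Hence $\mathcal R(f)\lesssim|x|^2/\gamma$, a contradiction for large $C_1$.

Suppose next that $N+1$ subsegments carry vectors $f_i$ violating (b). Choose $f=\sum x_if_i$ with $\max|x_i|=1$ so that Lemma 6 applies to $u_f$. Then $\|u_f\|_\star^2\lesssim\mathcal R(f)/\gamma\lesssim1/C_1$. Consider the interval $I$ of an index with $|x_i|=1$. Take $\varphi$ supported in the disk of radius $4\lambda$ about its centre, with $|\nabla\varphi|\lesssim1/\lambda$ and $\partial_s\varphi=1/\lambda$ on $3I$. The field $v=\nabla I_h\varphi$ satisfies $\|v\|_\star\lesssim1$ and $|a(u_f,v)|\ge1/6$. This is again a contradiction for large $C_1$. $\Box$

### 5.2 A bound for arbitrary weights

A thin layer has few nodes above each point of the interface, so it must skip a long range of scales. In that range, properties (a) and (b) are incompatible unless $t$ is large.

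**Proposition 4.** *Let $d=2$. There are $c,C>0$ such that, for every $L\ge1$, all layers of width $\delta\le Lh$ and all weights $\alpha,\beta>0$, $\zeta\ge0$,*
$$\gamma\le C\,h^{c/L}.$$
*In particular, $\gamma\gtrsim1$ as $h\to0$ requires $L\gtrsim|\log h|$.*

**Proof:** Since $\gamma\le2$, we may assume that $h$ is small and $L\le|\log h|$. Near $\sigma$ the layer then lies in a thin band, and the normal lines and strips below are taken inside this band. Let $X(s)$ be the set of nodes meeting the normal line at $s$. It has at most $w$ members, for an integer $w\asymp L$.

Put $\ell_k=hR^k$ for $0\le k\le4w$, where $R$ is defined by $\ell_{4w}=|\sigma|/100$. We shall prove $t\gtrsim R^{1/4}$, which gives the result. For this we may assume that $R$ exceeds a large constant.

*Step 1: a skipped scale.* For $s$ in the middle third of $\sigma$, let $F^{s,k}$ be the harmonic extension of $f^{s,\ell_k}$. It is non-decreasing in $k$. Call $s$ *bad* for $k$ if
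$$F^{s,k}_v<2/3\le F_v^{s,k+1}\quad\text{for some }v\in X(s),$$
and *good* otherwise. Each $s$ is bad for at most $w$ values of $k$. We can therefore fix $k<4w$ for which the bad points fill at most a quarter of the middle third.

Cut the middle third into equal intervals of length between $\ell_{k+1}/8$ and $\ell_{k+1}/4$. One of them, $I'$, with centre $s'$, has a bad fraction at most $1/4$. Let $G$ be the harmonic extension of $f^{s',\ell_{k+1}/4}$. Then $\mathcal D(G)\le t$, $G=1$ on the terminals meeting $I'$, and $G\le F^{s,k+1}$ for $s\in I'$. Consequently, for good $s\in I'$,
$$v\in X(s)\ \text{ and }\ G_v>2/3\quad\Longrightarrow\quad F_v^{s,k}\ge2/3.\tag{9}$$

Cut $I'$ into $\lceil\sqrt R\rceil$ equal intervals, of length $\lambda\asymp\sqrt R\,\ell_k$. At least half of them have a bad fraction at most $1/2$. Among these, choose $I$ so that the terms of $\mathcal D(G)$ involving a node that meets the strip over $I$ add up to $O(t/\sqrt R)$.

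*Step 2: a potential of small energy.* Split $I$ into three consecutive parts, each containing good points of measure at least $\lambda/6$. Choose good points $s_0<\dots<s_p$ in the first part and $s_{p+1}<\dots<s_{2p+1}$ in the last, at least $7\ell_k$ apart, with $p\asymp\sqrt R$. Write $F^i=F^{s_i,k}$. The corresponding bumps have disjoint supports, so $F^i+F^{i+1}\le1$.

Let $y_i=\min(i,2p+1-i)/p$ and $\vartheta(r)=\min(1,(3r-1)_+)$. For a node $v$ meeting the closed strip between $s_i$ and $s_{i+1}$, set
$$V_v:=(3G_v-2)_+\big(y_i+(y_{i+1}-y_i)\,\vartheta(F_v^{i+1})\big).$$
Set $V=0$ at all other nodes. If $v\in X(s_i)$ and $G_v>2/3$, then (9) gives $F^i_v\ge2/3$ and $F_v^{i+1}\le1/3$. The definitions from two consecutive strips therefore agree on $X(s_i)$, where $V_v=(3G_v-2)_+y_i$. In particular $V$ vanishes on $X(s_0)$ and $X(s_{2p+1})$.

Two linked nodes $v,v'$ have a common point. Hence either $V$ vanishes at both, or they meet the same strip. In the second case
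$$|V_v-V_{v'}|\le3|G_v-G_{v'}|+\frac3p\,|F^{i+1}_v-F^{i+1}_{v'}|.$$
The grounded terms are controlled by $0\le V\le G$. The choice of $I$ and Lemma 7(a) give
$$\mathcal D(V)\lesssim\frac t{\sqrt R}+\frac{(2p+1)\,t}{p^2}\lesssim\frac t{\sqrt R}.$$
The terminal values of $V$ are non-negative and supported on the edges meeting $I$. They equal $1$ along $[s_p,s_{p+1}]$, whose length is at least $\lambda/6$. Lemma 7(b) gives $\mathcal D(V)\ge1/t$, and thus $t^2\gtrsim\sqrt R$. $\Box$

## References

[1] M. Ainsworth, J. Guzmán, F.-J. Sayas. Discrete extension operators for mixed finite element spaces on locally refined meshes. *Math. Comp.* 85, 2016.

[2] C. Amrouche, C. Bernardi, M. Dauge, V. Girault. Vector potentials in three-dimensional non-smooth domains. *Math. Methods Appl. Sci.* 21, 1998.

[3] R. Atchekzai, X. Claeys. Accelerating non-local exchange in generalized optimized Schwarz methods. arXiv:2401.03073.

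[4] M. Briane, J. Casado-Díaz. Two-dimensional div-curl results: application to the lack of nonlocal effects in homogenization. *Comm. Partial Differential Equations* 32, 2007.

[5] M. Camar-Eddine, P. Seppecher. Closure of the set of diffusion functionals with respect to the Mosco-convergence. *Math. Models Methods Appl. Sci.* 12, 2002.

[6] S. H. Christiansen, R. Winther. Smoothed projections in finite element exterior calculus. *Math. Comp.* 77, 2008.

[7] X. Claeys. Coarse space preconditioning for Generalized Optimized Schwarz Methods. Part I: continuous case. arXiv:2608.08505.

[8] X. Claeys, F. Collino, E. Parolin. Nonlocal Optimized Schwarz Methods for time-harmonic electromagnetics. arXiv:2108.11352.

[9] X. Claeys, E. Parolin. Robust treatment of cross-points in Optimized Schwarz Methods. *Numer. Math.* 151, 2022; arXiv:2003.06657.

[10] F. Collino, S. Ghanemi, P. Joly. Domain decomposition method for harmonic wave propagation: a general presentation. *Comput. Methods Appl. Mech. Engrg.* 184, 2000.

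[11] B. Després. *Méthodes de décomposition de domaine pour les problèmes de propagation d'ondes en régime harmonique.* PhD thesis, Université Paris IX, 1991.

[12] R. Hiptmair, C. Pechstein. A review of regular decompositions of vector fields: continuous, discrete, and structure-preserving. In *ICOSAHOM 2018*, Springer, 2020.

[13] R. Hiptmair, J. Xu. Nodal auxiliary space preconditioning in H(curl) and H(div) spaces. *SIAM J. Numer. Anal.* 45, 2007.

[14] D. Ingerman, V. Druskin, L. Knizhnerman. Optimal finite difference grids and rational approximations of the square root. I. Elliptic problems. *Comm. Pure Appl. Math.* 53, 2000.

[15] C. E. Leiserson. Area-efficient graph layouts (for VLSI). *Proc. 21st FOCS*, 1980.

[16] G. W. Milton, P. Seppecher. Electromagnetic circuits. arXiv:0805.1079.

[17] E. Parolin. *Non-overlapping domain decomposition methods with non-local transmission operators for harmonic wave propagation problems.* PhD thesis, Institut Polytechnique de Paris, 2020.

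[18] C. Pechstein. A unified theory of non-overlapping Robin–Schwarz methods: continuous and discrete, including cross points. arXiv:2204.03436.

[19] B. Schweizer, D. Wiedemann. Maxwell's equations with thin wires in critical scaling. arXiv:2611.18446.

[20] H. Whitney. *Geometric Integration Theory.* Princeton University Press, 1957.
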